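\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\MSD}{\mathrm{MSD}}
\newcommand{\nl}[1]{\|#1\|_{L^2}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Steady-State Distribution and Performance Limits of Sparse Diffusion Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This article determines the steady-state error distribution of the sparse diffusion LMS strategy of Di Lorenzo and Sayed for small step-sizes. The normalized error of every node is close in Wasserstein distance, at an explicit rate, to the invariant law of a stochastic differential equation with discontinuous drift. This gives the exact leading term of the mean-square deviation (MSD) without assuming Gaussian weight errors. We deduce that a convex regularizer that is not minimized at the true vector can lower this term if, and only if, it is non-differentiable there. For the $\ell_1$-norm, one zero entry is enough, however correlated the entries of the regressors may be. The gain is limited: with $s$ nonzero entries out of $M\gg s$ and step-size $\mu$, symmetric convex regularizers cannot reduce the MSD below order $\mu\sqrt{sM}$. Reweighted regularization, suitably scaled, attains the MSD of a network that knows the support. We also correct and sharpen the known convergence theorem at fixed step-sizes.
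\end{abstract}

\section{Introduction}

We study a network of $N$ nodes that must learn a sparse $M\times1$ vector $w^o$ from streaming data. At time $i$, node $k$ observes a scalar $d_k(i)$ and a $1\times M$ regressor $u_{k,i}$, and it can communicate only with its neighbors. Diffusion LMS \cite{CS} solves this problem with constant step-sizes but ignores sparsity. Di Lorenzo and Sayed \cite{DS}, and independently Liu, Li and Zhang \cite{LLZ}, combined it with the zero-attracting (ZA) and reweighted zero-attracting (RZA) terms of Chen, Gu and Hero \cite{CGH}. Our question is how much these terms gain.

The analysis in \cite{DS} gives stability conditions and expressions for the bias and the mean-square deviation (MSD). These expressions contain expectations under the steady-state law of the algorithm, which is unknown and depends on the regularization weight. The superiority of the sparse filter is therefore supported there by an intuitive argument. Later network analyses, such as \cite{Das,Yu}, arrive at conditions that are also implicit. Computable models are available for stand-alone filters \cite{Su,CRSB}, but they postulate Gaussian weight errors. Within such a model, Su et al.\ \cite{Su} found that $\ell_0$-LMS can improve on LMS unless the system is completely non-sparse, which anticipates part of our Corollary~\ref{cor}. Ying and Sayed \cite{YS} proved $O(\mu)$ bounds for subgradient diffusion with step-size $\mu$. Both competing filters have an MSD of order $\mu$, so a comparison needs the exact constants.

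Exact constants are known for smooth costs, both for one agent \cite{Pflug,Wang,Seo} and over networks \cite{Sayed,VMD}. Non-Gaussian steady-state limits have been proved for nonsmooth contractive updates \cite{ZHCX} and for twice differentiable costs with flat minima \cite{ZMM}. These results need a continuous mean update, whereas the sparse update jumps precisely at $w^o$. Discontinuous drifts are treated in Langevin sampling \cite{DMM,LMS}, where Gaussian noise is injected by design. Chao and Cheng \cite{CC} derived a diffusion limit and oracle properties for a different, single-agent method, namely dual averaging with a time-varying $\ell_1$ penalty. To our knowledge, the steady state of the ZA and RZA recursions has not been identified rigorously, even for $N=1$.

The contributions of this paper are: (a) a convergence theorem at fixed step-sizes that corrects and sharpens Theorems 1 and 2 of \cite{DS}; (b) our main result, the steady-state error law with an explicit approximation rate; (c) a necessary and sufficient condition for regularization to help, with a closed-form MSD for white regressors; (d) a lower bound for all symmetric convex regularizers; and (e) a tuning of RZA diffusion that attains the known-support MSD.

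Section II recalls the algorithm. Section III states the results, Section IV evaluates them numerically, and Section V concludes. The proofs are in the appendices.

\textbf{Notation:} All quantities are real. We write $\|x\|$ for the Euclidean norm, $\|x\|_P^2=x^TPx$, $\nl{X}^2=\E\|X\|^2$, and $\rho(\cdot)$ for the spectral radius. The Wasserstein distance $W_2$ between two laws is the infimum of $\nl{X-Y}$ over their couplings. The support of $w^o\neq0$ is $S$, its size is $s$, and its complement is $Z$. The subscripts $S$ and $Z$ select subvectors and submatrices.

\section{Sparse Estimation Over Diffusion Networks}

The data obey the linear model $d_k(i)=u_{k,i}w^o+v_k(i)$ for $i\geq1$.

\subsection{Diffusion Strategy}

Let $A=[a_{l,k}]$ and $C=[c_{l,k}]$ be nonnegative $N\times N$ matrices that respect the network topology, with $A^T\one=\one$ and $C\one=\one$. From deterministic initial values $w_{k,0}$, and with step-sizes $\mu_k>0$, the adapt-then-combine (ATC) strategy of \cite{DS} computes
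\begin{equation}\label{atc}
\begin{cases}
\psi_{k,i}=w_{k,i-1}+\mu_k\sum_l c_{l,k}u_{l,i}^T[d_l(i)-u_{l,i}w_{k,i-1}]-\mu_k\varphi(w_{k,i-1}),\\
w_{k,i}=\sum_l a_{l,k}\psi_{l,i}.
\end{cases}
\end{equation}
We call $\varphi:\mathbb{R}^M\to\mathbb{R}^M$ the attractor. It is always Borel and bounded, and we set $\kappa=\sup_w\|\varphi(w)\|$. Unregularized diffusion corresponds to $\varphi=0$.

\subsection{Sparsity-Promoting Attractors}

A convex Lipschitz regularizer $f$ with weight $\gamma\geq0$ gives $\varphi=\gamma\,\partial f$, where $\partial f$ is any Borel selection of subgradients. ZA diffusion uses $f(w)=\|w\|_1$, that is, $\varphi(w)=\gamma\sign(w)$. RZA diffusion uses
\begin{equation}\label{rza}
\varphi_j(w)=\frac{\gamma\sign(w_j)}{\varepsilon+|w_j|},\qquad j=1,\ldots,M,
\end{equation}
with $\varepsilon>0$. This attractor derives from the nonconvex penalty $\sum_j\log(1+|w_j|/\varepsilon)$.

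\section{Mean-Square Performance Analysis}

Let $x_{k,i}=w_{k,i}-w^o$, $D_{k,i}=\sum_lc_{l,k}u_{l,i}^Tu_{l,i}$ and $g_{k,i}=\sum_lc_{l,k}u_{l,i}^Tv_l(i)$. Collect these into $x_i=\col\{x_{k,i}\}$, $D_i=\diag\{D_{k,i}\}$ and $g_i=\col\{g_{k,i}\}$. With $\mathcal A=A\otimes I_M$, $\mathcal M=\diag\{\mu_kI_M\}$ and $\Phi(x_i)=\col\{\varphi(w_{k,i})\}$, recursion (\ref{atc}) reads
\begin{equation}\label{err}
x_i=\mathcal B_ix_{i-1}+\mathcal A^T\mathcal M\,[g_i-\Phi(x_{i-1})],\qquad \mathcal B_i=\mathcal A^T(I-\mathcal MD_i).
\end{equation}

\begin{assumption}[Independent data]
The variables $\{u_{k,i},v_k(i)\}$ are mutually independent and have finite fourth moments. Their laws do not depend on $i$. Moreover, $\E v_k(i)=0$, $\sigma_{v,k}^2=\E v_k(i)^2>0$ and $R_{u,k}=\E u_{k,i}^Tu_{k,i}>0$.
\end{assumption}

\subsection{Convergence in the Mean and in Mean-Square}

As in \cite{DS}, stability is governed by the linear map $\mathcal F(\Sigma)=\E\,\mathcal B_i^T\Sigma\mathcal B_i$ on symmetric matrices.

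\begin{theorem}[Stability and convergence]\label{t1}
Under Assumption 1, the following hold for any step-sizes and any attractor.
\begin{enumerate}
\item[(a)] If $\rho(\mathcal F)<1$, then $\sup_i\E\|x_i\|^2<\infty$. If $\rho(\mathcal F)>1$, then $\E\|x_i\|^2\to\infty$ for some initial condition.
\item[(b)] Suppose that $\rho(\mathcal F)<1$, that $C$ is invertible, and that $u_{k,i}$ and $v_k(i)$ have densities bounded away from zero on compact sets (for example, $C=I$ and Gaussian data). Then $x_i$ has a unique invariant law. For every Borel function $\chi$ of at most quadratic growth, $\E\chi(x_i)$ converges geometrically to the mean of $\chi$ under this law. In particular, the bias and the MSD converge.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

\begin{remark}
Theorem 1 of \cite{DS} asserts convergence in the mean from every initial condition, with no density hypothesis. Its proof applies the comparison test to a sum whose terms change with $i$, which gives only boundedness, and convergence can in fact fail. Take ZA with $N=M=1$, $0<\mu_1=\mu<1$ and $a=\mu\gamma/(2-\mu)$. Let $u_i=\pm1$ and $v(i)=\pm\sigma$ with equal probabilities, where $\sigma+|w^o|<a$, and start from $x_0=a$. By induction, $x_i=(-1)^ia+e_i$, where $e_0=0$, $e_i=(1-\mu)e_{i-1}+\mu u_iv(i)$ and $|e_i|\leq\sigma$, because then $\sign(w^o+x_i)=(-1)^i$. Thus $\E x_i=(-1)^ia$, although $\rho(\mathcal F)=(1-\mu)^2<1$.
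\end{remark}

The remaining results do not need the extra hypotheses of part (b), because we define
\begin{equation}
\MSD=\max_k\,\limsup_{i\to\infty}\E\|x_{k,i}\|^2 .
\end{equation}

\subsection{Steady-State Distribution}

\begin{assumption}[Connected network]
The matrix $A$ is primitive, with Perron vector $p$ satisfying $Ap=p$ and $\one^Tp=1$. The step-sizes are $\mu_k=\mu q_k/p_k$, where the $q_k>0$ are fixed and sum to one.
\end{assumption}

The last condition only fixes the ratios of the step-sizes. Put $H_k=\E D_{k,i}$, $r_l=\sum_kc_{l,k}q_k>0$, and
\begin{equation}
H=\sum_kq_kH_k=\sum_lr_lR_{u,l},\qquad G=\sum_lr_l^2\sigma_{v,l}^2R_{u,l}.
\end{equation}
Both matrices are positive definite. Let $h=\lambda_{\min}(H)$ and $\bar h=\sum_kq_k\lambda_{\max}(H_k)$. We call a bounded Borel map $z$ \emph{admissible} if
\begin{equation}\label{adm}
[z(y)-z(y')]^T(y-y')\geq-\tfrac h2\|y-y'\|^2\quad\text{for all }y,y'.
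\end{equation}
Convex regularizers give admissible attractors, since subgradients are monotone. The attractor (\ref{rza}) is admissible when $\gamma/\varepsilon^2\leq h/2$, since $\varphi_j(w)+\gamma w_j/\varepsilon^2$ is nondecreasing in $w_j$.

Let $B_t$ be a Brownian motion with covariance $tG$. For admissible $z$, the equation
\begin{equation}\label{sde}
dY_t=-[HY_t+z(Y_t)]\,dt+dB_t
\end{equation}
has a unique invariant law $\pi_z$ with finite second moment (Lemma~\ref{l1} in Appendix B). In particular, $\pi_0=\mathcal N(0,\Pi)$, where $H\Pi+\Pi H=G$.

\begin{theorem}[Steady-state distribution]\label{t2}
Under Assumptions 1 and 2, there are constants $K,\mu_0>0$, depending only on $A$, $C$, $q$ and the laws of the regressors and noises, with the following property. For every $w^o$, every admissible attractor with $\kappa\leq1$, every $\mu\leq\mu_0$ and every node $k$,
\begin{equation}\label{main}
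\boxed{\ \limsup_{i\to\infty}W_2\Big(\mathrm{law}\big(x_{k,i}/\sqrt\mu\big),\,\pi_z\Big)\leq K(\kappa+\sqrt\mu)^{1/3},\qquad z(y)=\frac{\varphi(w^o+\sqrt\mu\,y)}{\sqrt\mu}.\ }
\end{equation}
Consequently, for $Y\sim\pi_z$, the same bound holds for $\big|\sqrt{\MSD/\mu}-\nl{Y}\big|$ and for $\limsup_i\|\E x_{k,i}/\sqrt\mu-\E Y\|$.
\end{theorem}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

The constants do not depend on the attractor. The bound therefore vanishes whenever $\mu,\kappa\to0$, even if the jumps of $z$ tend to infinity. Theorem~\ref{t5} relies on this uniformity.

\subsection{Comparison with Unregularized Diffusion}

Let $\varphi=\gamma\,\partial f$, and write $\MSD(\mu,\gamma)$ to display the parameters. As in the local asymptotics of the batch lasso \cite{KF}, the regularizer acts through its directional derivative. Define
\begin{equation}
f_0(y)=\lim_{t\downarrow0}\frac{f(w^o+ty)-f(w^o)}{t},\qquad m(\lambda)=\int\|y\|^2\,\pi_{\lambda\partial f_0}(dy).
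\end{equation}
Let $\Gamma\geq0$ be the Hessian at $a=0$ of the smooth convex function $a\mapsto\int f_0(a+y)\,\pi_0(dy)$.

\begin{theorem}[Exact dominance condition]\label{t3}
Let Assumptions 1 and 2 hold. Let $f$ be convex and Lipschitz, and suppose that $w^o$ does not minimize $f$.
\begin{enumerate}
\item[(a)] As $\mu\to0$, $\MSD(\mu,\lambda\sqrt\mu)/\mu\to m(\lambda)$ uniformly on bounded sets of $\lambda\geq0$. Moreover, $\inf_{\gamma\geq0}\MSD(\mu,\gamma)/\mu\to\min_{\lambda\geq0}m(\lambda)$.
\item[(b)] As $\lambda\downarrow0$,
\begin{equation}\label{slope}
m(\lambda)=\tfrac12\Tr(H^{-1}G)-\tfrac\lambda2\Tr(\Gamma H^{-1}GH^{-1})+o(\lambda).
\end{equation}
\item[(c)] The limit of $\inf_{\gamma\geq0}\MSD(\mu,\gamma)/\MSD(\mu,0)$ as $\mu\to0$ is smaller than one if, and only if, $f$ is not differentiable at $w^o$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

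The first term of (\ref{slope}) is the known constant for unregularized diffusion \cite{Sayed}. The theorem applies to group-sparse, total-variation and nuclear-norm penalties as well as to the $\ell_1$-norm, for which it takes the following form.

\begin{corollary}[ZA diffusion]\label{cor}
Let Assumptions 1 and 2 hold and let $f=\|\cdot\|_1$. The limit in Theorem~\ref{t3}(c) is smaller than one if, and only if, $s<M$, and
\begin{equation}\label{zaslope}
m'(0^+)=-\sum_{j\in Z}\frac{[H^{-1}GH^{-1}]_{jj}}{\sqrt{2\pi\Pi_{jj}}}.
\end{equation}
Suppose also that $R_{u,k}=\sigma_{u,k}^2I$ for all $k$, so that $H=hI$ and $G=gI$ for some $g>0$. Let $\gamma=\beta\sqrt{\mu gh/2}$ and $\Theta(\beta)=\int_0^\infty e^{-t^2/2-\beta t}dt$. Then
\begin{equation}\label{ratio}
\boxed{\ \lim_{\mu\to0}\frac{\MSD(\mu,\gamma)}{\MSD(\mu,0)}=\mathcal R(\beta)\triangleq1+\beta^2-\Big(1-\frac sM\Big)\frac{\beta}{\Theta(\beta)}.\ }
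\end{equation}
For $s<M$, we have $\mathcal R(\beta)<1$ exactly when $0<\beta<\beta^\star$, where $\beta^\star$ is the unique root of $\beta\Theta(\beta)=1-s/M$. As $s/M\to0$, $\min_\beta\mathcal R(\beta)\sim\sqrt{8s/M}$.
\end{corollary}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

\begin{remark}
With white regressors, the proof shows that the standardized error $t$ of a zero entry has limiting density proportional to $e^{-t^2/2-\beta|t|}$. It satisfies $\E t^2+\beta\E|t|=1$, and $\E t^2\sim2/\beta^2$ for large $\beta$. Inserting a Gaussian law into the same identity gives $\E t^2\sim\pi/(2\beta^2)$. The Gaussian postulate thus underestimates this variance by a factor that tends to $4/\pi$, and the discrepancy does not vanish with the step-size.
\end{remark}

\subsection{Selection of the Regularizer}

With white regressors, a network that knows $S$ reduces the MSD by the factor $s/M$. The best factor for ZA diffusion is only of order $\sqrt{s/M}$. Call $f$ \emph{symmetric} if it is invariant under permutations and sign changes of the entries, as is natural when nothing is known about the support. No symmetric convex regularizer improves this order.

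\begin{theorem}[Limit of convex regularization]\label{t4}
Let Assumptions 1 and 2 hold, and fix $w^o$ with $1\leq s\leq M-2$. There is a constant $K$ such that, for all $\mu\leq1$ and all attractors $\gamma\,\partial f$ with $f$ convex and symmetric and $\kappa\leq1$,
\begin{equation}\label{lower}
\MSD\geq\mu\,\frac{\lambda_{\min}(G)}{2\bar h}\cdot\frac{M-s-1}{1+\sqrt{(M-s)/s}}-K\mu^{5/4}.
\end{equation}
In particular, $f$ and $\gamma$ may be chosen with knowledge of $\mu$ and $w^o$.
\end{theorem}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

For $s\ll M$, the second fraction in (\ref{lower}) is asymptotic to $\sqrt{sM}$. For white regressors $\bar h=h$, so optimally tuned ZA diffusion is asymptotically within a factor $\sqrt8$ of the bound. The obstruction is that a force strong enough to confine the zero entries must also bias the nonzero ones. Castillo, Schmidt-Hieber and van der Vaart \cite{CSV} identified the same conflict for the lasso posterior distribution. In batch estimation, nonconvex penalties avoid the bias and have the oracle property of Fan and Li \cite{FL}. The next result is a steady-state counterpart of that property.

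\begin{theorem}[Oracle performance of RZA diffusion]\label{t5}
Let Assumptions 1 and 2 hold and fix $w^o$. Use the attractor (\ref{rza}) with parameters such that, as $\mu\to0$,
\begin{equation}\label{tune}
\gamma/\sqrt\mu\to0,\qquad\gamma/\varepsilon^2\to0,\qquad\gamma/(\varepsilon\sqrt\mu)\to\infty.
\end{equation}
Then
\begin{equation}\label{oracle}
\boxed{\ \lim_{\mu\to0}\MSD/\mu=\tfrac12\Tr\big(H_{SS}^{-1}G_{SS}\big).\ }
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix E.\end{IEEEproof}

By Theorem~\ref{t2} with $\varphi=0$, the right side of (\ref{oracle}) is also the constant for unregularized diffusion run only on the entries in $S$. The choice $\gamma=\mu^{2/3}$, $\varepsilon=\mu^{1/4}$ satisfies (\ref{tune}) and uses no knowledge of $w^o$, $s$ or the data statistics.

\section{Numerical Results}

The table evaluates the limiting ratio of the MSD to that of unregularized diffusion, for white regressors and the filter length $M=50$ used in \cite{DS}. The entries are rounded values of the formulas above, not simulations.
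\begin{center}
\begin{tabular}{c|ccc|c|c}
$s$&best $\beta$&$\beta^\star$&best ZA, (\ref{ratio})&convex bound, (\ref{lower})&RZA, (\ref{oracle})\\\hline
1&2.5&6.9&0.33&0.12&0.02\\
5&1.2&2.7&0.62&0.22&0.10\\
25&0.3&0.6&0.94&0.24&0.50
\end{tabular}
\end{center}
For $s=49$, the best relative gain of ZA diffusion is positive but only about $6\times10^{-5}$. This is consistent with the experiments of \cite{DS}, where no gain is seen for dense vectors.

\section{Conclusion}

We identified the steady-state law of sparse diffusion LMS to leading order in the step-size. Convex regularization helps exactly when the regularizer has a kink at the true vector, but a symmetric one cannot go below order $\mu\sqrt{sM}$. Reweighting reaches the known-support MSD. The limits are taken as $\mu\to0$ with $M$, $N$ and $w^o$ fixed, for real and temporally independent data. We do not claim that the exponent $1/3$ in (\ref{main}) is optimal, and we have not analyzed the data-driven rule for $\gamma$ proposed in \cite{DS}.

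\appendices
\section{Proof of Theorem 1}

Throughout the appendices, $K$ denotes a finite constant that may change from line to line.

(a) If $\rho(\mathcal F)<1$, let $P=\sum_{j\geq0}\mathcal F^j(I)\geq I$. Then $\mathcal F(P)=P-I\leq\theta^2P$ for some $\theta\in(0,1)$. With $V(x)=\|x\|_P^2$, Minkowski's inequality applied to (\ref{err}) gives
\begin{equation}\label{drift}
\E[V(x_i)\mid x_{i-1}=x]\leq(\theta\|x\|_P+K)^2\leq\theta V(x)+K^2/(1-\theta).
\end{equation}
Hence $\E V(x_i)$ is bounded.

Now let $\rho=\rho(\mathcal F)>1$. A linear map that preserves a proper cone has an eigenvector in that cone for its spectral radius \cite[Ch.~1]{BP}. So $\mathcal F(P)=\rho P$ for some nonzero $P\geq0$. By (\ref{err}), $a_i=(\E\|x_i\|_P^2)^{1/2}$ satisfies $a_i\geq\sqrt\rho\,a_{i-1}-K$. It diverges if $a_0>K/(\sqrt\rho-1)$.

(b) We follow the drift and minorization method, used for stochastic gradient descent in \cite{YBVE}. Harris' theorem \cite[Thm.~1.2]{HM} states the following. Suppose that (\ref{drift}) holds and that, on a sufficiently large sublevel set of $V$, all the transition laws dominate one nonzero measure. Then the invariant law is unique, and $\E\chi(x_i)$ converges geometrically to its invariant value whenever $|\chi|\leq K(1+V)$. It suffices to check the domination on an arbitrary ball $\|x\|\leq R$.

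Condition on $x_{i-1}=x$. Put $y_l=u_{l,i}^Tv_l(i)$, $y=\col\{y_l\}$ and $\mathcal C=C\otimes I_M$. Then $x_i=\mathcal A^T\mathcal M\,T(y)$, where
\[
T(y)=b+\mathcal C^Ty-E(y),\qquad b=\mathcal M^{-1}x-\Phi(x),\qquad E(y)=\col_k\Big\{\sum_l\frac{c_{l,k}\,y_ly_l^Tx_k}{v_l(i)^2}\Big\}.
\]
Let $R'$ bound $\|b\|$ over $\|x\|\leq R$, let $c=\|\mathcal C^{-1}\|$, and let $\Omega$ be the closed ball of radius $c(R'+2)$ about the origin. Choose $t$ so large that, whenever $\|x\|\leq R$ and all $v_l(i)\in[t,t+1]$, the map $E$ is bounded by $1$ and is $1/(2c)$-Lipschitz on $\Omega$.

For $\|\tau\|\leq1$, the map $y\mapsto\mathcal C^{-T}(\tau-b+E(y))$ is then a contraction of $\Omega$ into itself. Its fixed point solves $T(y)=\tau$, so $T(\Omega)$ contains the unit ball. Also, $T$ is Lipschitz on $\Omega$ with constant $\ell=\|\mathcal C\|+1/(2c)$. Every Borel subset $U$ of the unit ball therefore satisfies
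\[
\mathrm{vol}(\Omega\cap T^{-1}U)\geq\ell^{-NM}\,\mathrm{vol}(U).
\]
The joint density of $y$ and the noises is bounded below on $\Omega\times[t,t+1]^N$. Thus $\Pr(T(y)\in U)\geq c'\,\mathrm{vol}(U)$, with $c'>0$ independent of $x$. The image of this measure under $\mathcal A^T\mathcal M$ is the required minorant.

\section{Proof of Theorem 2}

We first record the properties of (\ref{sde}) that we need.

\begin{lemma}\label{l1}
For admissible $z$, equation (\ref{sde}) has a unique strong solution and a unique invariant law $\pi_z$ with finite second moment. This law has a density and moments of all orders. If $Y\sim\pi_z$, $\Psi$ is a polynomial and $z'$ is admissible, then
\begin{align}
\E\,\nabla\Psi(Y)^T[HY+z(Y)]&=\tfrac12\E\Tr[G\nabla^2\Psi(Y)],\label{ito}\\
W_2(\pi_z,\pi_{z'})&\leq\tfrac2h\nl{z(Y)-z'(Y)}.\label{pert}
\end{align}
\end{lemma}
\begin{IEEEproof}
Since $z$ is bounded and $G>0$, Girsanov's theorem gives a weak solution whose transition laws are equivalent to the Gaussian ones for $z=0$. By (\ref{adm}), two solutions driven by the same Brownian motion satisfy $\|Y_t-Y_t'\|\leq e^{-ht/2}\|Y_0-Y_0'\|$. Weak existence and pathwise uniqueness give a unique strong solution, by the Yamada--Watanabe theorem \cite[Sec.~5.3]{KS}.

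This solution stays within $\sup\|z\|/h$ of the solution for $z=0$ with the same initial value and noise. The semigroup therefore preserves the complete metric space of laws with finite second moment, and it is a strict contraction there in $W_2$. Its fixed point $\pi_z$ is the limit of the law of $Y_t$ started at zero. It has all moments by Fatou's lemma, and it has a density because the transition laws do. It\^o's formula under $\pi_z$ gives (\ref{ito}).

For (\ref{pert}), drive stationary solutions $Y_t$ and $Y_t'$, for $z$ and $z'$, by the same Brownian motion. Admissibility of $z'$ shows that $\Delta_t=Y_t'-Y_t$ satisfies, for almost every $t$,
\[
\tfrac{d}{dt}\|\Delta_t\|^2\leq-h\|\Delta_t\|^2+2\|\Delta_t\|\,\|z(Y_t)-z'(Y_t)\|\leq-\tfrac h2\|\Delta_t\|^2+\tfrac2h\|z(Y_t)-z'(Y_t)\|^2 .
\]
Integrate, take expectations and let $t\to\infty$.
\end{IEEEproof}

In the rest of this appendix, $K$ and $\mu_0\leq1$ depend only on the quantities listed in the theorem. Put $\delta=\kappa+\sqrt\mu\leq2$.

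\emph{Step 1: Reduction to the centroid.} We use the standard decomposition \cite{Sayed} into $\bar x_i=\sum_kp_kx_{k,i}$ and $\check x_i=x_i-\one\otimes\bar x_i$. Since $Ap=p$,
\begin{equation}\label{cen}
\bar x_i=\bar x_{i-1}-\mu b_{i-1}+\mu(\xi_i+\zeta_i),\qquad b_i=\sum_kq_k[H_kx_{k,i}+\varphi(w_{k,i})],
\end{equation}
where $\xi_i=\sum_lr_lu_{l,i}^Tv_l(i)$ and $\zeta_i=\sum_kq_k(H_k-D_{k,i})x_{k,i-1}$. The $\xi_i$ are i.i.d.\ and centered, with covariance $G$ and finite fourth moment. The $\zeta_i$ are martingale differences with $\nl{\zeta_i}\leq K\nl{x_{i-1}}$. With $\mathcal Q=(A^T-\one p^T)\otimes I_M$, we also have
\[
\check x_i=\mathcal Q\check x_{i-1}-\mathcal Q\mathcal M[D_ix_{i-1}-g_i+\Phi(x_{i-1})].
\]
Primitivity gives $\rho(\mathcal Q)<1$, so $\mathcal Q$ contracts some norm $|\cdot|$ by a factor $\theta\in(0,1)$. Let $\bar e_i=\E\|\bar x_i\|^2$ and $\check e_i=\E|\check x_i|^2$. We use $(ta+b)^2\leq ta^2+b^2/(1-t)$, first with $t=\|I-\mu H\|=1-\mu h$ and then with $t=\theta$. Since $\xi_i+\zeta_i$ is conditionally centered,
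\begin{align*}
\bar e_i&\leq(1-\mu h)\bar e_{i-1}+K\mu(\check e_{i-1}+\kappa^2)+K\mu^2(1+\bar e_{i-1}+\check e_{i-1}),\\
\check e_i&\leq\theta\check e_{i-1}+K\mu^2(1+\bar e_{i-1}+\check e_{i-1}).
\end{align*}
For small $\mu_0$, adding gives $\bar e_i+\check e_i\leq(1-\mu h/2)(\bar e_{i-1}+\check e_{i-1})+K\mu\delta^2$. Iterating this bound and substituting into the second inequality, we obtain, for all large $i$,
\begin{equation}\label{apriori}
\nl{x_i}\leq K\delta,\qquad\nl{b_i}\leq K\delta,\qquad\nl{\check x_i}\leq K\mu .
\end{equation}
Shift the time origin so that (\ref{apriori}) holds for all $i\geq0$.

\emph{Step 2: Coupling in blocks.} Blockwise Gaussian comparison combined with contraction is also used in \cite{Seo}, for a Gaussian limit. Here the one-sided condition (\ref{adm}) will take the place of smoothness. Bonis \cite[Thm.~1]{Bonis} proved that centered i.i.d.\ vectors with covariance $G>0$ and finite fourth moment satisfy
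\[
W_2\big(\mathrm{law}(\xi_1+\cdots+\xi_n),\,\mathcal N(0,nG)\big)\leq K\quad\text{for all }n,
\]
where $K$ depends only on their common law.

Divide time into blocks of length $n=\lceil\delta^{-2/3}\rceil$. In each block, use fresh randomness to draw a Gaussian vector that is optimally coupled to the block sum of the $\xi_i$, and interpolate it by an independent Brownian bridge. The pairs formed by the data and the path in each block are independent across blocks. The paths concatenate to a Brownian motion $B(t)$ with covariance $tG$. Let $y(0)/\sqrt\mu\sim\pi_z$ be independent of everything else, and solve
\[
dy(t)=-\mu[Hy(t)+\varphi(w^o+y(t))]\,dt+\mu\,dB(t).
\]
The map $z$ in (\ref{main}) is admissible, and $y(t/\mu)/\sqrt\mu$ solves (\ref{sde}). Hence $y(t)/\sqrt\mu\sim\pi_z$ for all $t$. By (\ref{pert}) with $z'=0$, $\nl{y(t)}\leq K\delta$.

\emph{Step 3: Contraction over a block.} Consider any block, and label its endpoints $0$ and $n$. Put
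\[
\Delta=\bar x_0-y(0),\qquad\Delta^+=\bar x_n-y(n),\qquad\Delta_k(t)=x_{k,\lfloor t\rfloor}-y(t).
\]
By (\ref{cen}), $\Delta^+=\Delta-\mu\int_0^nF(t)\,dt+e$, where
\begin{align*}
F(t)&=\sum_kq_k\big[H_k\Delta_k(t)+\varphi(w_{k,\lfloor t\rfloor})-\varphi(w^o+y(t))\big],\\
e&=\mu\Big[\sum_{i=1}^n\xi_i-B(n)+B(0)\Big]+\mu\sum_{i=1}^n\zeta_i .
\end{align*}
The vector $e$ has mean zero given everything that precedes the block, so $\E\Delta^Te=0$. The coupling and (\ref{apriori}) give $\nl{e}^2\leq K\mu^2(1+n\delta^2)$ and $\nl{F(t)}\leq K\delta$. Therefore
\begin{equation}\label{block}
\nl{\Delta^+}^2\leq\nl{\Delta}^2-2\mu\int_0^n\E\Delta^TF(t)\,dt+K\mu^2(1+n^2\delta^2).
\end{equation}
The difference $\Delta_k(t)-\Delta$ consists of a block of $\check x_{\lfloor t\rfloor}$ and the increments of $\bar x$ and $y$ since time $0$. Since $\sqrt n\,\delta\leq K$, it satisfies
\[
\nl{\Delta_k(t)-\Delta}\leq K(\mu+\mu n\delta+\mu\sqrt n)\leq K\mu\sqrt n\triangleq\eta,\qquad0\leq t\leq n.
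\]
Writing $\Delta=\Delta_k(t)-(\Delta_k(t)-\Delta)$ and using (\ref{adm}), we get the pathwise inequality
\[
\Delta^T\big[\varphi(w_{k,\lfloor t\rfloor})-\varphi(w^o+y(t))\big]\geq-\tfrac h2\|\Delta_k(t)\|^2-2\kappa\|\Delta_k(t)-\Delta\| .
\]
Let $d=\nl{\Delta}$. Because $\sum_kq_kH_k=H$, it follows that
\[
\E\Delta^TF(t)\geq hd^2-\bar h\,d\eta-\tfrac h2(d+\eta)^2-2\kappa\eta\geq\tfrac h4d^2-K(\eta^2+\kappa\eta).
\]
Substitution into (\ref{block}) yields
\[
\nl{\Delta^+}^2\leq\Big(1-\frac{\mu nh}2\Big)d^2+K\mu n\Big[\mu^2n+\kappa\mu\sqrt n+\frac\mu n+\mu n\delta^2\Big].
\]
Since $\mu\leq\delta^2$, $\kappa\leq\delta$ and $\delta^{-2/3}\leq n\leq3\delta^{-2/3}$, the bracket is at most $K\mu\delta^{2/3}$. Also $\mu n\leq3\mu^{2/3}$, so $\mu nh/2<1$ for small $\mu_0$. Iterating over the blocks gives $\limsup d^2\leq K\mu\delta^{2/3}$.

At any time $i$ in a block, $\nl{x_{k,i}-y(i)}\leq d+\eta$, and $\eta^2\leq K\mu\delta^{2/3}$. Dividing by $\sqrt\mu$ proves (\ref{main}). The last assertion of the theorem holds because the mean and the $L^2$ norm are $1$-Lipschitz with respect to $W_2$.

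\section{Proofs of Theorem 3 and Corollary 1}

For any attractor with finite MSD, $\E\bar x_i$ is bounded. Summing (\ref{cen}) then shows that
\begin{equation}\label{avg}
\lim_{I\to\infty}\frac1I\sum_{i<I}\E b_i=0 .
\end{equation}
We also use three facts about finite convex functions \cite[Thms.~23.4, 24.5, 25.1, 25.5]{Rock}. First, $f_0$ is the support function of the subdifferential of $f$ at $w^o$. Second, a convex function is differentiable exactly where its subgradient is unique, and this holds almost everywhere. Third, if convex functions $f_n$ converge pointwise to $f_0$, if $y_n\to y$, and if $f_0$ is differentiable at $y$, then any subgradients of $f_n$ at $y_n$ converge to $\nabla f_0(y)$. Let $L$ be the Lipschitz constant of $f$.

(a) By (\ref{pert}), $m$ is continuous and does not depend on the selection $\partial f_0$. Let $\mu_n\to0$ and $\lambda_n\to\lambda$, and take $\gamma=\lambda_n\sqrt{\mu_n}$, so that $\kappa\to0$. The map in (\ref{main}) is $z_n(y)=\lambda_n\partial f(w^o+\sqrt{\mu_n}\,y)$. This is $\lambda_n$ times a subgradient of $[f(w^o+\sqrt{\mu_n}\,y)-f(w^o)]/\sqrt{\mu_n}$, which converges to $f_0(y)$. Hence $z_n\to\lambda\partial f_0$ boundedly and almost everywhere. Since $\pi_{\lambda\partial f_0}$ has a density, (\ref{pert}) gives $W_2(\pi_{\lambda\partial f_0},\pi_{z_n})\to0$. By Theorem~\ref{t2}, $\MSD/\mu_n\to m(\lambda)$. This proves uniform convergence on bounded sets.

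It remains to exclude large $\gamma$. Choose $w'$ with $c=f(w^o)-f(w')>0$, and let $e=w^o-w'$. For every $w$,
\[
e^T\partial f(w)\geq f(w)-f(w')-L\|w-w^o\|\geq c-2L\|w-w^o\| .
\]
Taking the inner product of (\ref{avg}) with $e$ gives
\[
\gamma\big(c-2L\sqrt{\MSD}\big)\leq\bar h\|e\|\sqrt{\MSD}.
\]
So there is a constant $\lambda_0$ such that, for small $\mu$, the inequality $\MSD(\mu,\gamma)\leq2m(0)\mu$ forces $\gamma\leq\lambda_0\sqrt\mu$. The value $\gamma=0$ satisfies this inequality for small $\mu$. Hence $\inf_\gamma\MSD/\mu\to\min_{\lambda\leq\lambda_0}m(\lambda)$. The same holds for every larger $\lambda_0$, so this minimum is global.

(b) Identity (\ref{ito}) with $\Psi(y)=\frac12y^TH^{-1}y$ gives
\[
m(\lambda)=\tfrac12\Tr(H^{-1}G)-\lambda\int y^TH^{-1}\partial f_0(y)\,\pi_{\lambda\partial f_0}(dy).
\]
The integrand is continuous almost everywhere and grows at most linearly. By (\ref{pert}), $\pi_{\lambda\partial f_0}\to\pi_0$ in $W_2$ as $\lambda\to0$. So the integral tends to $\E Y^TH^{-1}\nabla f_0(Y)$, where $Y\sim\pi_0$.

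Differentiating $\E\nabla f_0(a+Y)$ in $a$ through the Gaussian density gives $\E[\nabla f_0(Y)Y^T]=\Gamma\Pi$. Multiplying $H\Pi+\Pi H=G$ by $H^{-1}$ on both sides gives $\Pi H^{-1}+H^{-1}\Pi=H^{-1}GH^{-1}$. Since $\Gamma$ is symmetric, the limit of the integral is
\[
\Tr(H^{-1}\Gamma\Pi)=\tfrac12\Tr\big[\Gamma(\Pi H^{-1}+H^{-1}\Pi)\big]=\tfrac12\Tr(\Gamma H^{-1}GH^{-1}).
\]

(c) Suppose that $f$ is not differentiable at $w^o$. The continuous function $f_0(y)+f_0(-y)\geq0$ measures the width of the subdifferential in direction $y$, so it is not identically zero. Since $f_0$ is positively homogeneous,
\[
\Tr(\Gamma\Pi)=\E Y^T\nabla f_0(Y)=\E f_0(Y)=\tfrac12\E[f_0(Y)+f_0(-Y)]>0 .
\]
Thus $\Gamma\neq0$. As $\Gamma\geq0$ and $H^{-1}GH^{-1}>0$, (\ref{slope}) gives $\min m<m(0)$.

If $f$ is differentiable at $w^o$, then $\partial f_0\equiv\nabla f(w^o)$ and $\pi_{\lambda\partial f_0}$ is a translate of $\pi_0$. In this case $m(\lambda)=m(0)+\lambda^2\|H^{-1}\nabla f(w^o)\|^2\geq m(0)$. Part (a) completes the proof.

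\emph{Proof of Corollary 1.} Here $f_0(y)=\sum_{j\in S}\sign(w_j^o)y_j+\sum_{j\in Z}|y_j|$. So $\Gamma$ is diagonal, with entries $0$ on $S$ and $2/\sqrt{2\pi\Pi_{jj}}$ on $Z$. The first claims follow from Theorem~\ref{t3}.

For white regressors, (\ref{sde}) splits into independent scalar equations. Let $t=Y_j\sqrt{2h/g}$, and note that $\beta=\lambda\sqrt{2/(gh)}$. For $j\in S$, the invariant law of $t$ is Gaussian with mean $\pm\beta$ and variance $1$. For $j\in Z$, it is the normalized speed measure of the scalar diffusion \cite[Sec.~5.5]{KS}, with density proportional to $e^{-t^2/2-\beta|t|}$. Integration by parts gives $\E|t|=1/\Theta(\beta)-\beta$ and $\E t^2=1-\beta\E|t|$. Writing $\nu(\beta)=\E t^2=1+\beta^2-\beta/\Theta(\beta)$, we find that
\[
\frac{m(\lambda)}{m(0)}=\frac sM(1+\beta^2)+\Big(1-\frac sM\Big)\nu(\beta)=\mathcal R(\beta).
\]
The function $\beta\Theta(\beta)=\int_0^\infty e^{-u-u^2/(2\beta^2)}du$ increases strictly from $0$ to $1$, which gives the interval $(0,\beta^\star)$. The same substitution $u=\beta t$ shows that $\beta^2\nu(\beta)\to2$ as $\beta\to\infty$.

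As $s/M\to0$, the choice $\beta^2=\sqrt{2M/s}$ gives $\mathcal R\sim\sqrt{8s/M}$. Since $\nu$ is positive and continuous, the minimizers of $\mathcal R$ must tend to infinity. At these minimizers, $\mathcal R\geq s\beta^2/M+(2-o(1))/\beta^2\geq(1-o(1))\sqrt{8s/M}$.

\section{Proof of Theorem 4}

Here $K$ may depend on $w^o$, but not on $\mu$, $f$ or $\gamma$. Put $n=M-s$, $\omega=\mu^{5/8}$ and $J=\MSD+2\omega^2$. We may assume that $J\leq K\mu$, since otherwise (\ref{lower}) already holds. For all large $i$, we have $\E\|x_{k,i}\|^2+\omega^2\leq J$ for every $k$. We consider only such $i$.

\emph{Step 1: The force on the zero entries.} Let $z=\varphi(w)$. For a signed permutation matrix $P$, the subgradient inequality and $f(Pw)=f(w)$ give $z^TPw\leq z^Tw$. Changing one sign shows that $z_lw_l\geq0$. Exchanging entries $j$ and $l$, with signs chosen to match those of $z$, then shows that $(|z_l|-|z_j|)(|w_l|-|w_j|)\geq0$.

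Let $w_{\min}=\min_{l\in S}|w_l^o|$ and let $e=\sign(w^o)/\sqrt s$, a unit vector. If $\|w-w^o\|<w_{\min}/2$, these inequalities give $\sign(w_l^o)z_l\geq|z_j|$ for all $l\in S$ and $j\in Z$. Hence $\|z_Z\|\leq\sqrt{n/s}\;e^Tz$. By Chebyshev's inequality, $\|x_{k,i}\|\geq w_{\min}/2$ has probability at most $K\mu$. Since $\kappa\leq1$,
\[
\E\|\varphi_Z(w_{k,i})\|\leq\sqrt{n/s}\;e^T\E\varphi(w_{k,i})+K\mu .
\]
Moreover, $\E\|\sum_kq_kH_kx_{k,i}\|\leq\bar h\sqrt J$. The definition of $b_i$ in (\ref{cen}) therefore gives
\begin{equation}\label{force}
\E\|(b_i)_Z\|\leq\bar h\big(1+\sqrt{n/s}\big)\sqrt J+\sqrt{n/s}\;e^T\E b_i+K\mu .
\end{equation}

\emph{Step 2: The force needed to offset the noise.} Let $\Psi(x)=(\|x_Z\|^2+\omega^2)^{1/2}$. This function is convex and $1$-Lipschitz in $x_Z$. Its second and third derivatives are bounded by $1/\omega$ and $K/\omega^2$, and
\[
\Tr\nabla^2\Psi=n/\Psi-\|x_Z\|^2/\Psi^3\geq(n-1)/\Psi .
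\]
Let $\hat x=\bar x_{i-1}-\mu b_{i-1}$, which is the conditional mean of $\bar x_i$ given the past. Jensen's inequality gives $\E\Psi(\hat x)^2\leq J$, and hence $\E[1/\Psi(\hat x)]\geq J^{-1/2}$. We now have
\begin{align*}
\E\Psi(\bar x_i)&\geq\E\Psi(\hat x+\mu\xi_i)-\mu^2\nl{\xi_i}\nl{\zeta_i}/\omega,\\
\E\Psi(\hat x+\mu\xi_i)&\geq\E\Psi(\hat x)+\frac{\mu^2\lambda_{\min}(G)(n-1)}{2\sqrt J}-K\mu^3/\omega^2,\\
\E\Psi(\hat x)&\geq\E\Psi(\bar x_{i-1})-\mu\,\E\|(b_{i-1})_Z\| .
\end{align*}
The first line uses convexity at $\hat x+\mu\xi_i$, the identity $\E\nabla\Psi(\hat x)^T\zeta_i=0$, and the bound on $\nabla^2\Psi$. The second is Taylor's formula, with $\xi_i$ independent of $\hat x$. The third is the Lipschitz bound. Since $\nl{\zeta_i}\leq K\sqrt\mu$, both terms containing $\omega$ are at most $K\mu^{7/4}$.

Add the three lines, insert (\ref{force}), and average over $i$. The bounded terms $\E\Psi(\bar x_i)$ telescope, and the average of $\E b_i$ vanishes by (\ref{avg}). After division by $\mu$,
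\[
\frac{\mu\lambda_{\min}(G)(n-1)}{2\sqrt J}\leq\bar h\big(1+\sqrt{n/s}\big)\sqrt J+K\mu^{3/4}.
\]
Multiplying by $\sqrt J\leq K\sqrt\mu$ and recalling that $J=\MSD+2\mu^{5/4}$ proves (\ref{lower}).

\section{Proof of Theorem 5}

Let $\Lambda=\gamma/(\varepsilon\sqrt\mu)\to\infty$. By (\ref{tune}), the attractor is admissible for small $\mu$, and
\[
\kappa^2=M\gamma\cdot\gamma/\varepsilon^2\to0,\qquad\sqrt\mu/\varepsilon=(\gamma/\varepsilon^2)/\Lambda\to0 .
\]
By Theorem~\ref{t2}, it suffices to find the limit of $\E\|Y\|^2$ for $Y\sim\pi_z$, with $z$ as in (\ref{main}). Below, $\mu$ is small and $K$ does not depend on it.

Let $w_{\min}=\min_{j\in S}|w_j^o|$. For $j\in S$, treating the cases $\sqrt\mu|y_j|\leq w_{\min}/2$ and $\sqrt\mu|y_j|>w_{\min}/2$ separately gives
\begin{equation}\label{zS}
|z_j(y)|\leq\frac2{w_{\min}}\Big(\frac\gamma{\sqrt\mu}+\frac\gamma\varepsilon|y_j|\Big).
\end{equation}
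Since $z_Z(0)=0$, it follows that $z(0)\to0$. Admissibility gives $y^T[Hy+z(y)]\geq\frac h2\|y\|^2-\|z(0)\|\|y\|$. So (\ref{ito}) with $\Psi(y)=\|y\|^4$ yields $\E\|Y\|^4\leq K(\E\|Y\|^3+\E\|Y\|^2)$, and H\"older's inequality gives $\E\|Y\|^4\leq K$. By (\ref{zS}), $\nl{z_S(Y)}\to0$.

For $j\in Z$, apply (\ref{ito}) with $\Psi(y)=y_j^2/2$. Once $\sqrt\mu\leq\varepsilon$,
\[
\Lambda\,\E\frac{|Y_j|}{1+|Y_j|}\leq\E Y_jz_j(Y)=\tfrac12G_{jj}-\E Y_j(HY)_j\leq K .
\]
Thus $Y_Z\to0$ in probability, and the fourth-moment bound gives $\nl{Y_Z}\to0$. Finally, (\ref{ito}) with $\Psi(y)=\frac12y_S^TH_{SS}^{-1}y_S$ gives
\[
\E\|Y_S\|^2=\tfrac12\Tr(H_{SS}^{-1}G_{SS})-\E Y_S^TH_{SS}^{-1}[H_{SZ}Y_Z+z_S(Y)].
\]
The last term tends to zero by the Cauchy--Schwarz inequality, which proves (\ref{oracle}).

\end{document}
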